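# THE COST OF AN UNKNOWN CHANGE OF VARIABLES IN MINIMIZING $L_2$ PENALTY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local change of variables built from the constraints straightens the curved valley of the $L_2$ penalty function. We ask what it costs a method not to be told this change of variables, so that it sees only the penalty function and its first two derivatives. We assume bounded first and second derivatives of the data, Lipschitz second derivatives, a uniformly full rank Jacobian, and a bounded initial gradient and optimality gap. We count the evaluations that deterministic methods need to reach gradient norm $\epsilon$, in exact arithmetic and in the worst case over all dimensions. Let $\ell=4+\ln(1/\mu)/\ln(1/\epsilon)$. With one penalty parameter $\mu$, the optimal count is $\Theta(\epsilon^{-3/2}\log\ell)$. With a parameter $\mu_j\ge\mu$ for each constraint, it is
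$$\epsilon^{-3/2}\,\ell^{\frac12\log_3\ell+\mathcal O(\log\log\ell)}.$$
The last factor comes from partitions of an integer into powers of three. For fixed $\epsilon$ it grows faster than every power of $\log(1/\mu)$ and more slowly than every positive power of $1/\mu$.

## 1. Introduction.

A classical way to minimize $f(x)$ subject to $c(x)=0$, where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$, is to pass the function
$$p(x)=f(x)+\sum_{j=1}^m\frac{c_j(x)^2}{2\mu_j},\qquad \mu_j\ge\mu,\quad 0<\mu\le1, \tag{1.1}$$
to an unconstrained solver. For small $\mu$ the solver must follow a narrow curved valley, and it often does so slowly.

Coleman and Yuan [3] treat the case $\mu_j=\mu$ by changing variables at each iterate, so that the step bends with the level set of $c$. On one of their test problems this lowers the iteration count from 1170 to 11. Their transformation is computed from $c$ and its Jacobian $A=\nabla c$, which an unconstrained solver never receives. This raises the question studied here. *Must a method be told the change of variables, or is it enough that one exists?*

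We call $p$, together with a starting point $x_0$, *$K$-regular* if $f$ and $c$ are twice continuously differentiable,
$$p(x_0)-\inf p\le K,\qquad \|\nabla p(x_0)\|\le K, \tag{1.2}$$
and the following holds on every unit ball centered in $\{x:p(x)\le p(x_0)\}$. The first and second derivatives of $f$ and $c$ have norm at most $K$, the second derivatives are $K$-Lipschitz, and $A$ has full column rank with singular values at least $1/K$. The second inequality in (1.2) is automatic if $x_0$ is feasible.

An *evaluation* returns $p$, $\nabla p$ and $\nabla^2p$ at one point. Consider deterministic methods that are given $x_0$, $K$, $\mu$ and $\epsilon\in(0,1/4]$. Let $\mathcal N$ be the least number of evaluations within which one such method, on every $K$-regular function (1.1) in every dimension, evaluates at a point with $\|\nabla p\|\le\epsilon$. Let $\mathcal N_1$ be the same number for the subclass with all $\mu_j=\mu$. Put
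$$\Lambda=\frac1\mu,\qquad \ell=4+\frac{\ln\Lambda}{\ln(1/\epsilon)}. \tag{1.3}$$
For each fixed $K$ above an absolute constant, we prove that
$$\mathcal N_1=\Theta(\epsilon^{-3/2}\log\ell),\qquad \mathcal N=\epsilon^{-3/2}\,\ell^{\frac12\log_3\ell+\mathcal O(\log\log\ell)}, \tag{1.4}$$
uniformly in $\epsilon$ and $\mu$.

Thus, when $\mu$ is a fixed power of $\epsilon$, the existence of the change of variables is enough. In general it is not. If $c$ and its derivatives are supplied, $\mathcal O(\epsilon^{-3/2}\log\ell)$ evaluations suffice for arbitrary $\mu_j\ge\mu$. Without them, no deterministic method has even a polylogarithmic dependence on $\Lambda$.

Cubic regularization (Nesterov and Polyak [11], Cartis, Gould and Toint [2]) needs $\mathcal O(\epsilon^{-3/2})$ evaluations. At best, the constant is proportional to the square root of the Lipschitz constant of the Hessian, as Carmon, Duchi, Hinder and Sidford [1] show. For (1.1) this gives $\mathcal O(\mu^{-1/2}\epsilon^{-3/2})$. Nonlinear transformations of convex functions are also considered in [11], with bounds that retain the Lipschitz constant of the composite function.

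The closest result we know is due to Goyens and Grapiglia [7], whose inner solver uses the same evaluations as ours. They reach feasibility $\epsilon_0$ and stationarity $\epsilon$ in $\tilde{\mathcal O}(\epsilon_0^{-1/2}\epsilon^{-3/2})$ evaluations, under a Polyak–Łojasiewicz condition that is weaker than full rank. Under our assumptions, (1.4) replaces $\epsilon_0^{-1/2}$ by a factor that is at most doubly logarithmic, and is constant when $\epsilon_0=\epsilon$. Methods that use $f$ and $c$ separately already attain the order $\epsilon^{-3/2}$; see Dimou and O'Neill [5]. Jarre [8] shows that curved valleys can be very costly for line search methods. Our lower bounds place no restriction on the form of the steps.

All norms are Euclidean norms or the induced operator norms, and $\mathbb B(x,r)$ is the ball of radius $r$ about $x$. Section 2 describes the algorithm. Section 3 proves the upper bounds, for a class of functions larger than (1.1). Section 4 proves the lower bounds, and section 5 contains some concluding remarks.

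## 2. Algorithm.

At a point $\bar x$, let $A(\bar x)=YR$ be a thin QR factorization and let $[Y\ Z]$ be orthogonal. Define
$$w(x)=ZZ^T(x-\bar x)+YR^{-T}[c(x)-c(\bar x)]. \tag{2.1}$$
The curve $u(h)$ of [3] agrees with $w^{-1}(Zh)$ up to $\mathcal O(\|h\|^3)$. In the variable $y=w(x)$ the constraints are affine, so the penalty term is exactly quadratic.

Accordingly, we consider any function $F=\phi\circ w$ in which $w$ is well behaved and $\nabla^2\phi$ is large but slowly varying. Neither $\phi$ nor $w$ is known. At a point $x$ write
$$g=\nabla F(x),\quad H=\nabla^2F(x),\quad J=Dw(x),\quad b=\nabla\phi(w(x)),\quad B=\nabla^2\phi(w(x)).$$
The chain rule gives
$$g=J^Tb,\qquad H=J^TBJ+E,\qquad E=\sum_i b_i\nabla^2w_i(x). \tag{2.2}$$
So $H$ reveals the curvature of $\phi$ up to an error of order $\|g\|$.

Algorithm 2.1 takes a trust region step $s$ with a fixed radius, as in [4, §2.5]. It regularizes in proportion to $\|g\|$, as in [12], which dominates the error $E$. We would like to move to $w^{-1}(s)$. The point $\bar x+s$ misses it by $\mathcal O(\|s\|^2)$, and the gradient there may be of order $\Lambda\|s\|^2$. A *corrector* repairs this. It receives $(x,\delta,\gamma)$, with the promise that some point within about $\delta$ of $x$ has a gradient of size at most about $\gamma$.

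> Given $x_0$ and $P$, set $r:=\sqrt\epsilon/P^3$.
>
> **for** $k=0,1,2,\dots$
>
> 1. Evaluate $g$ and $H$ at $x_k$, and set $\nu_0:=4K(\|g\|+r)$.
> 2. Find $s$ with $\|s\|\le r$ and $\nu\ge\nu_0$ such that $(H+\nu I)s=-g$, $H+\nu I\succeq0$, and $\nu=\nu_0$ if $\|s\|<r$.
> 3. If $\|s\|<r$ and $\|g\|\le32KPr^2$, return $x_k$.
> 4. Obtain $x_{k+1}$ by applying the corrector to $(x_k+s,\ K\|s\|^2,\ 2\nu\|s\|)$.

Figure 2.1: *Algorithm* 2.1

Step 2 is the trust region subproblem for the matrix $H+\nu_0I$, and it always has a solution [10].

Figure 2.2 gives two correctors. With one penalty parameter, the large eigenvalues of $H$ are separated from the others. PROJECT then uses their eigenspace in place of the range of $A$, imitating the vertical step of [3]. Alternating a long step with a return to the valley floor goes back to Gelfand and Tsetlin [6].

With unequal parameters there need be no such separation. RELAX works from the stiffest directions to the softest. Each move disturbs the stiffer directions already treated, and a recursive call repairs them. The moves are made by CURVE, a regularized finite difference form of Chebyshev's method, related to geodesic acceleration [13]. It turns an error $\delta$ into a disturbance of nearly $\delta^3$.

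> **PROJECT**$(x,\delta,\gamma)$. While $\|\nabla F(x)\|>P\gamma/2$, set $x:=x-H_+^\dagger g$. Here $H_+$ is $H$ with all eigenvalues at most $\Lambda/(8K)$ replaced by zero, and $\dagger$ denotes the pseudoinverse. Return $x$.
>
> **CURVE**$(x,\lambda)$. Set $s:=-(H+\lambda I)^{-1}g$ and $\psi:=\Lambda^2[\nabla F(x+s/\Lambda)-g-Hs/\Lambda]$. Return $x+s-(H+\lambda I)^{-1}\psi$.
>
> **RELAX**$(x,\delta,\gamma)$. Set $\theta:=1/\log_2\ell$, $\rho:=(P\delta)^\theta$, $\delta':=P^2\delta^3/\rho$ and $\gamma_j:=\gamma\rho^{-j}$. Let $L\ge0$ be the least integer with $\gamma_L\ge K\Lambda\delta$. For $j=L-1,\dots,0$, set
> $$x:=\mathrm{RELAX}\big(\mathrm{CURVE}(x,\gamma_j/\delta),\ \delta',\ 16\gamma_j\big).$$
> Return $x$.

Figure 2.2: *The correctors*

We take $P=C_*$ with PROJECT and $P=C_*\ell^4$ with RELAX, where $C_*$ is a sufficiently large constant depending only on $K$.

## 3. Global Complexity.

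We first state the assumptions and verify them for penalty functions. We then bound the number of outer iterations and analyze the two correctors in turn.

ASSUMPTION 3.1. *The function $F:\Re^n\to\Re$ and the numbers $K,\Lambda\ge1$ have the following properties.*

1. *$F(x_0)-\inf F\le K$ and $\|\nabla F(x_0)\|\le K$.*
2. *Whenever $F(\bar x)\le F(x_0)$, there are $C^2$ maps $w:U=\mathbb B(\bar x,1/K)\to\Re^n$ and $\phi:\mathbb B(0,2/K)\to\Re$ such that $F=\phi\circ w$ on $U$,*
$$w(\bar x)=0,\qquad Dw(\bar x)=I,\qquad \|D^2w\|\le K,\qquad \|\nabla^2\phi\|\le K\Lambda,$$
*and both $D^2w$ and $\nabla^2\phi$ are $K$-Lipschitz.*

ASSUMPTION 3.2. *For each of these functions $\phi$ there is a constant matrix $M\succeq0$, with nonzero eigenvalues at least $\Lambda/K$, such that $\|\nabla^2\phi-M\|\le K$.*

LEMMA 3.1. *A $K$-regular function (1.1) satisfies Assumption 3.1 with $\Lambda=1/\mu$ and with $K$ replaced by a constant depending only on $K$. If all $\mu_j=\mu$, it also satisfies Assumption 3.2 with such a constant.*

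*Proof.* The map (2.1) has $w(\bar x)=0$ and $Dw(\bar x)=I$. Its second derivative is bounded by $K^2$ and is $K^2$-Lipschitz. Hence $\|Dw-I\|\le1/2$ on $\mathbb B(\bar x,1/(2K^2))$, and the restriction of $w$ to this ball has an inverse on $\mathbb B(0,1/(4K^2))$. By the chain rule, the Hessian of $f\circ w^{-1}$ is bounded and Lipschitz there, with constants depending only on $K$.

Let $a_j$ be the columns of $A(\bar x)$. Since $c(x)=c(\bar x)+A(\bar x)^Tw(x)$, we can take
$$\phi(y)=f(w^{-1}(y))+\sum_j\frac{(c_j(\bar x)+a_j^Ty)^2}{2\mu_j},\qquad M=\sum_j\frac{a_ja_j^T}{\mu_j}.$$
Here $\|M\|\le K^2\Lambda$. If all $\mu_j=\mu$, the nonzero eigenvalues of $M$ are at least $\Lambda/K^2$. ∎

Assumption 3.1 is in force for the rest of this section. The constants $C$, $C_1$, $C_2$ and those in $\mathcal O(\cdot)$ depend only on $K$. In the lemmas they do not depend on $C_*$, which is chosen last. In particular $P^2r\le1/C_*$ is as small as we wish.

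Fix $\bar x$, $w$ and $\phi$. Taylor's theorem gives $\|w(x)\|\ge\|x-\bar x\|/2$ on $U$. Therefore
$$x\in U,\ \ \|w(x)\|\le3r\quad\Longrightarrow\quad\|Dw(x)-I\|\le6Kr\le\tfrac12,\quad \mathbb B(x,r)\subset U. \tag{3.1}$$
We call $(x,\delta,\gamma)$ *admissible, with witness $z$*, if
$$\begin{cases}a)& x\in U,\quad\|w(x)-z\|\le\delta,\quad\|\nabla\phi(z)\|\le\gamma,\\ b)& 0<\delta\le Kr^2,\quad\gamma\ge\delta,\quad\|z\|+8\delta\le2r,\\ c)& \nabla^2\phi(y)\succeq-Kr(\gamma/\delta)I\quad\text{for }\|y\|\le3r.\end{cases} \tag{3.2}$$
A corrector *succeeds* if it then returns a point $x'\in U$ with
$$\|w(x')-z\|\le P\delta,\qquad\|\nabla\phi(w(x'))\|\le P\gamma. \tag{3.3}$$
Since $P\delta\le r$, (3.1) applies to $x'$.

LEMMA 3.2. *Suppose the corrector succeeds on all admissible triples. Then Algorithm 2.1 stops after at most $8r^{-3}$ corrections, at a point where*
$$\|\nabla F\|\le\epsilon,\qquad\nabla^2F\succeq-\sqrt\epsilon\,I. \tag{3.4}$$

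*Proof.* Consider an iteration that does not stop, with $F(x_k)\le F(x_0)$, and take $\bar x=x_k$. Then $s\ne0$ and $\nabla\phi(0)=g$. By (2.2),
$$\|\nabla^2\phi(y)-H\|\le K\|g\|+K\|y\|.$$
The right side is at most $\nu/4$ for $\|y\|\le r$ and at most $\nu$ for $\|y\|\le3r$. Step 2 gives $g^Ts+\frac12s^THs\le-\frac12\nu\|s\|^2$. Consequently
$$\phi(s)-\phi(0)\le-\tfrac38\nu\|s\|^2,\qquad\|\nabla\phi(s)\|\le2\nu\|s\|,$$
and $\nabla^2\phi(y)\succeq-2\nu I$ for $\|y\|\le3r$.

Let $\delta=K\|s\|^2$ and $\gamma=2\nu\|s\|$. Then $\|w(x_k+s)-s\|\le\delta$ and $\gamma/\delta\ge2\nu/(Kr)\ge8$. So the triple in step 4 is admissible with witness $s$. With $y'=w(x_{k+1})$, (3.3) yields
$$\phi(y')-\phi(s)\le\nabla\phi(y')^T(y'-s)+\nu\|y'-s\|^2\le P^2(\gamma\delta+\nu\delta^2)\le\tfrac18\nu\|s\|^2.$$
Thus
$$F(x_{k+1})\le F(x_k)-\tfrac14\nu\|s\|^2,\qquad\|\nabla F(x_{k+1})\|\le4P\nu\|s\|. \tag{3.5}$$
In particular, all iterates stay in the initial level set.

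Define $V_k=F(x_k)+r\|\nabla F(x_k)\|/(32P)$. If $\|s\|=r$, then (3.5) gives $V_k-V_{k+1}\ge\nu r^2/8\ge Kr^3/2$. If $\|s\|<r$, then $\nu=\nu_0$ and $\|g\|>32KPr^2$, so
$$\|\nabla F(x_{k+1})\|\le16KPr(\|g\|+r)\le\tfrac34\|g\|.$$
In this case $V_k-V_{k+1}\ge r\|g\|/(128P)\ge Kr^3/4$. Since $V_0-\inf F\le2K$, the count follows.

At termination, $\|g\|\le32KPr^2\le\min\{\epsilon,r\}$ and $H\succeq-\nu_0I\succeq-8KrI$. This gives (3.4). ∎

We next treat the corrector for a single penalty parameter.

LEMMA 3.3. *Under Assumption 3.2, PROJECT succeeds on every admissible triple in at most $\lceil\log_2\ell\rceil$ steps.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\ker M$. We first study one step $s=-H_+^\dagger g$ from a point $x\in U$. Put $\beta=\|b\|$, and suppose that
$$\|w(x)-z\|\le P\delta,\qquad\beta\le2K\Lambda\delta,\qquad\Lambda\ge P/(8K). \tag{3.6}$$
By (2.2) and (3.6), $\|H-J^TMJ\|\le C(1+\beta)<\Lambda/(8K)$. The nonzero eigenvalues of $J^TMJ$ are at least $\Lambda/(4K)$. By Weyl's inequality, the eigenvalues discarded in forming $H_+$ are therefore $\mathcal O(1+\beta)$. If $\Pi'$ projects onto their eigenspace, it follows that $\|\Pi'J^TM\|\le C(1+\beta)$.

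Write $b=\Pi b+Mv$ with $\|v\|\le K\beta/\Lambda$. Then
$$\|g+Hs\|=\|\Pi'J^Tb\|\le2\|\Pi b\|+C(1+\beta)\beta/\Lambda.$$
Also $\|s\|\le C\beta/\Lambda\le r$, so $x+s\in U$, and
$$\nabla\phi(w(x+s))=b+BJs+\mathcal O(\Lambda\|s\|^2)=J^{-T}(g+Hs-Es)+\mathcal O(\beta^2/\Lambda).$$
Finally, $\|\Pi\nabla^2\phi\|\le K$ implies $\|\Pi b\|\le\gamma+K\|w(x)-z\|$. Hence the new value $\beta^+$ and the displacement satisfy
$$\beta^+\le C_1\Big(\gamma+\|w(x)-z\|+\frac{\beta+\beta^2}\Lambda\Big),\qquad\|w(x+s)-w(x)\|\le\frac{C_1\beta}\Lambda. \tag{3.7}$$

Now suppose the loop is entered, and let $x^i$ and $\beta_i$ be the successive values. Whenever a step is taken from $x^i$, we have $\beta_i>P\gamma/4$. Since $\beta_0\le\gamma+K\Lambda\delta$ and $\gamma\ge\delta$, (3.6) holds at $x^0$.

Suppose $\beta_j\le2^{-j}\beta_0$ for $j\le i$. Summing the displacements gives $\|w(x^i)-z\|\le(1+4KC_1)\delta$, so (3.6) holds at $x^i$. If a step is taken there, (3.7) and $\beta_i/\Lambda\le2K\delta\le2K\gamma$ give
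$$\beta_{i+1}\le C_2\gamma+C_1\beta_i^2/\Lambda\le\beta_i/2.$$
By induction, (3.6) holds throughout. Together with the stopping test, it gives (3.3) on exit.

If a step is also taken from $x^{i+1}$, then $C_2\gamma\le\beta_{i+1}/2$, and so $\beta_{i+1}\le2C_1\beta_i^2/\Lambda$. Because $2C_1\beta_0/\Lambda\le4KC_1\delta\le\epsilon$, a step from $x^i$ requires
$$P\gamma/4<\beta_i\le\beta_0\,\epsilon^{2^i-1}\le2K\gamma\Lambda\epsilon^{2^i-1}.$$
This is impossible when $2^i\ge\ell$. ∎

For RELAX we have $P=C_*\ell^4$. Set $\eta=P^{-2}$. Since $\theta\le1/2$ and $\ell^\theta=2$, every $\delta\le Kr^2$ satisfies
$$P\delta\le\epsilon P^{-4},\qquad\rho\le\tfrac14,\qquad P\delta/\rho\le\sqrt K\,P^{-5/2},\qquad\delta'\le\eta\delta. \tag{3.8}$$
The pattern of recursive calls depends only on $\delta$ and $\gamma$, so we can count them first. The initial call has depth $0$. Let $D=\lceil\ln\ell/\ln(3-\theta)\rceil$.

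LEMMA 3.4. *Suppose the initial call of RELAX has $0<\delta\le Kr^2$ and $\gamma\ge\delta$. Then every call has $L\le\ell^2$, and calls of depth $D$ have $L=0$. The number of calls is at most $\ell^{\frac12\log_3\ell+\mathcal O(\log\log\ell)}$.*

*Proof.* Let $\xi$ be the initial value of $P\delta$. By (3.8), $\xi\le\min\{\epsilon,1/K\}$, so $K\Lambda\le\xi^{3-\ell}$. Since $P\delta'=(P\delta)^{3-\theta}$, a call of depth $d$ has $P\delta=\xi^{(3-\theta)^d}$. Its $\gamma$ is at least the initial one, and hence
$$\gamma/\delta\ge\xi^{1-(3-\theta)^d}\ge1.$$
For $d=D$ this ratio is at least $K\Lambda$, so $L=0$. For $d<D$,
$$L\le L_d:=\Big\lceil\frac{\ell}{\theta(3-\theta)^d}\Big\rceil\le\ell^2,\qquad1+L_d\le\frac2\theta\,3^{D-d}.$$
The number of calls is at most
$$\prod_{d<D}(1+L_d)\le(2\log_2\ell)^D\,3^{D(D+1)/2}.$$
Because $\theta\ln\ell=\ln2$, we have $D=\log_3\ell+\mathcal O(1)$, and the bound follows. ∎

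The next lemma is the main estimate. Up to $\ell^2$ moves are made in a row, so the factor multiplying the old distance to the witness must be very close to one.

LEMMA 3.5. *Let $z,\delta,\gamma$ satisfy (3.2 b), (3.2 c) and $\|\nabla\phi(z)\|\le\gamma$. Let $\lambda\ge\gamma/\delta$, and let $x\in U$ satisfy*
$$e:=\|w(x)-z\|\le3\delta,\qquad\|\nabla\phi(w(x))\|\le P\lambda\delta/\rho.$$
*Then $x^+=\mathrm{CURVE}(x,\lambda)$ is defined and lies in $U$, and there is a point $z'$ with*
$$\|z'-z\|\le(1+3\eta)(e+\gamma/\lambda)+\eta\delta,\qquad\|w(x^+)-z'\|\le\delta',\qquad\|\nabla\phi(z')\|\le16\lambda\delta.$$

*Proof.* Put $y=w(x)$ and $\omega=P\delta/\rho\ge\delta$. By (3.8), every quantity that is $\mathcal O(\omega+r)$ is at most $\eta$. Note also that $\lambda\ge1$.

Let $\bar B$ be the average of $\nabla^2\phi$ on the segment from $z$ to $y$. Then $b=\nabla\phi(z)+\bar B(y-z)$ and $\|\bar B-B\|\le3K\delta$. By (2.2) and (3.1),
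$$S:=J^{-T}(H+\lambda I)J^{-1}=B+\lambda I+\mathcal O(\lambda(\omega+r)).$$
With (3.2 c), this gives
$$S\succeq(1-\eta)\lambda I,\qquad\|S-B\|\le(1+\eta)\lambda,\qquad\|S-\bar B\|\le(1+\eta)\lambda. \tag{3.9}$$
So $H+\lambda I$ is positive definite. The vector $\sigma=Js$ equals $-S^{-1}b$, and
$$y+\sigma-z=S^{-1}[(S-\bar B)(y-z)-\nabla\phi(z)].$$
Therefore
$$\|y+\sigma-z\|\le(1+3\eta)(e+\gamma/\lambda). \tag{3.10}$$
In particular $\|\sigma\|\le8\delta$, $\|s\|\le16\delta$, and $B\sigma=-b-(S-B)\sigma=\mathcal O(\lambda\omega)$.

We now expand $\psi$. Let $t=1/\Lambda$, $W=D^2w(x)[s,\cdot]$ and $a=\frac12Ws=\mathcal O(\delta^2)$. Using $t\|B\|\le K$ in the third line, we have
$$\begin{aligned}Dw(x+ts)&=J+tW+\mathcal O(t^2\delta^2),\\ w(x+ts)&=y+t\sigma+t^2a+\mathcal O(t^3\delta^3),\\ \nabla\phi(w(x+ts))&=b+tB\sigma+t^2Ba+\mathcal O(t^2\delta^2).\end{aligned}$$
Multiply the third line by the transpose of the first, and subtract $g+tHs=J^Tb+t(J^TB\sigma+W^Tb)$. After division by $t^2$,
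$$\psi=J^TBa+\mathcal O(\delta\|B\sigma\|+\delta^2\|b\|+\delta^2)=J^TBa+\mathcal O(\lambda\omega\delta). \tag{3.11}$$

Let $q=-(H+\lambda I)^{-1}\psi$ and $v=a+Jq$. By (3.11),
$$Sv=Sa-J^{-T}\psi=(S-B)a+\mathcal O(\lambda\omega\delta)=\mathcal O(\lambda\omega\delta).$$
It follows from (3.9) that $v$ and $q$ are $\mathcal O(\omega\delta)$, and that $Bv=\mathcal O(\lambda\omega\delta)$.

Set $z'=y+\sigma+v$. The first assertion follows from (3.10). Since $\|s+q\|\le17\delta\le r$, we have $x^+=x+s+q\in U$, and
$$w(x^+)=y+\sigma+Jq+a+\mathcal O(\delta\|q\|+\delta^3)=z'+\mathcal O(\omega\delta^2).$$
As $\delta'=P\omega\delta^2$, this proves the second assertion. Finally,
$$\nabla\phi(z')=(B-S)\sigma+Bv+\mathcal O(\delta^2),$$
whose norm is at most $8(1+\eta)\lambda\delta+\eta\lambda\delta\le16\lambda\delta$. ∎

LEMMA 3.6. *RELAX succeeds on every admissible triple.*

*Proof.* Let $P_d=2\cdot16^{D-d}$. Since $D\le1+\log_2\ell$, we have $P_d\le32\ell^4\le P$. We show by downward induction on $d$ that a call of depth $d$ with admissible arguments returns $x'\in U$ with
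$$\|w(x')-z\|\le3\delta,\qquad\|\nabla\phi(w(x'))\|\le P_d\gamma. \tag{3.12}$$
On entry, $\|\nabla\phi(w(x))\|\le\gamma+K\Lambda\delta\le2\gamma_L$. This settles the case $L=0$, and so the case $d=D$.

Suppose $L>0$. Let $e_L\le\delta$ be the value of $\|w(x)-z\|$ on entry, and let $e_j$ be its value after stage $j$. We claim that after stage $j$,
$$e_j\le3\delta,\qquad\|\nabla\phi(w(x))\|\le P_d\gamma_j.$$
Both inequalities hold for $j=L$. Assume them for all indices above $j$. Then Lemma 3.5 applies at stage $j$ with $\lambda=\gamma_j/\delta$, for which $\gamma/\lambda=\rho^j\delta$.

The resulting point $z'$ satisfies $\|z'\|+8\delta'\le\|z\|+8\delta$, and $16\gamma_j/\delta'\ge\gamma/\delta$. Hence $(x^+,\delta',16\gamma_j)$ is admissible with witness $z'$. By (3.12) at depth $d+1$, the recursive call returns a point where $\|\nabla\phi\|\le16P_{d+1}\gamma_j=P_d\gamma_j$, and
$$e_j\le\|z'-z\|+3\delta'\le(1+3\eta)(e_{j+1}+\rho^j\delta)+4\eta\delta.$$
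Since $L\eta\le1/P$ and $\rho\le1/4$, these recurrences give
$$e_j\le(1+3\eta)^L\Big(1+\frac1{1-\rho}+4L\eta\Big)\delta\le3\delta.$$
This proves the claim, and its case $j=0$ is (3.12). ∎

THEOREM 3.1. *Suppose Assumption 3.1 holds and $0<\epsilon\le1/4$. Algorithm 2.1 with RELAX finds a point satisfying (3.4) in at most*
$$\epsilon^{-3/2}\,\ell^{\frac12\log_3\ell+\mathcal O(\log\log\ell)}$$
*evaluations of $(F,\nabla F,\nabla^2F)$. If Assumption 3.2 also holds, Algorithm 2.1 with PROJECT does so in $\mathcal O(\epsilon^{-3/2}\log\ell)$ evaluations. The constants depend only on $K$.*

*Proof.* By Lemmas 3.2, 3.3 and 3.6, there are at most $8P^9\epsilon^{-3/2}$ corrections. A step of PROJECT costs one evaluation. Each recursive call of RELAX is preceded by one call of CURVE, which costs two. The counts in Lemmas 3.3 and 3.4 complete the proof. ∎

Consider a $K$-regular function (1.1) with all $\mu_j=\mu$, and take the multipliers $c/\mu$ at the final point. By (3.4), the gradient of the Lagrangian has norm at most $\epsilon$, its reduced Hessian is at least $-\sqrt\epsilon I$, and $\|c\|\le K(K+1)\mu$. For $\mu=\epsilon$, an approximate second order point of the constrained problem is thus found from $\mathcal O(\epsilon^{-3/2})$ evaluations of the penalty function alone.

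For comparison, suppose $c$ and $A$ are supplied. Then (2.1) is explicit and the witness $z=s$ in Lemma 3.2 is known. Newton's method for $w(x)=z$ has residuals satisfying $e_{i+1}\le Ce_i^2$, so $e_i\le\delta\epsilon^{2^i-1}$. It achieves (3.3) in $\lceil\log_2\ell\rceil$ steps. With this corrector, $\mathcal O(\epsilon^{-3/2}\log\ell)$ evaluations suffice for arbitrary $\mu_j\ge\mu$.

## 4. Lower Bounds.

In this section we show that the recursion in RELAX reflects a real obstacle. We attach a tree of constraints to each coordinate of a hard unconstrained function, and force a method to discover the nodes one at a time. All constants in the construction are absolute.

We start from the function of [1]. Let $\Psi(t)=0$ for $t\le1/2$ and $\Psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. Both are smooth and bounded, with bounded derivatives of each order. Define
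$$\bar f_T(t)=-\Psi(1)\Phi(t_1)+\sum_{i=2}^T[\Psi(-t_{i-1})\Phi(-t_i)-\Psi(t_{i-1})\Phi(t_i)].$$

LEMMA 4.1. *We have $\bar f_T(0)-\inf\bar f_T\le12T$ and $\|\nabla\bar f_T\|\le23\sqrt T$. The gradient and Hessian of $\bar f_T$ are Lipschitz with absolute constants. If $t_T=0$, then $\|\nabla\bar f_T(t)\|>1$.*

*Proof.* See [1, §4]. ∎

Put $\delta_0=\sqrt{2\epsilon}$, $T=\lfloor\delta_0^{-3}\rfloor\ge2$, and $f(t)=\delta_0^3\bar f_T(t/\delta_0)$. Write $f=\sum_{i=1}^Tf_i$, term by term. For $i\ge2$, the term $f_i$ vanishes when $|t_{i-1}|\le\delta_0/2$.

Take $T$ copies of an ordered rooted tree with $Q$ nodes. List the $N=TQ$ nodes copy by copy, in depth first order with parents before children. Each node $v$ has a coordinate $x_v$, and the coordinate of the $i$th root is $t_i$. Fix
$$0<\tau\le\kappa N^{-5}, \tag{4.1}$$
where $\kappa$ is a small absolute constant. Then $\tau\le\delta_0$. Give each root the scale $\delta_0$, and give a node $v$ with parent $v^*$ the scale $\delta_v=\tau\delta_{v^*}^3$. A node of depth $d\ge1$ then has
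$$\tau^{2\cdot3^d}\le\delta_v\le\tau. \tag{4.2}$$

For a nonroot node $u$, let $u^+$ be the first node listed after $u$ and all its descendants, if there is one. Give the roots weight $1$, and suppose the other nodes have weights $\Lambda_u\in[1,\Lambda]$ such that
$$\Lambda_{u^+}\le\delta_u^5\Lambda_u\qquad\text{whenever }u^+\text{ exists.} \tag{4.3}$$
Let $\mathcal S(v)$ be the set of nonroot nodes $u$ with $u^+=v$. If it is nonempty, it is a path $u_1,\dots,u_k$ in which each $u_{i+1}$ is the last child of $u_i$, and $u_k$ immediately precedes $v$. The node $u_1$ is the previous sibling of $v$ or, if $v$ is a root, the last child of the previous root.

Fix smooth functions $\chi,\zeta:\Re\to[0,1]$, with $\chi=0$ on $(-\infty,\frac12]$, $\chi=1$ on $[\frac34,\infty)$, $\zeta=1$ on $[-1,1]$, and $\zeta=0$ outside $[-2,2]$. If $v$ is the $j$th child of $v^*$, set
$$\beta_v=\delta_v\,\chi\Big(\frac{4Q|x_{v^*}|}{\delta_{v^*}}-Q-j\Big),\qquad\hat c_v=x_v-\beta_v\zeta(x_v),\qquad\chi_v=\chi(x_v/\delta_v).$$
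These functions are smooth. As the parent moves, the targets $\beta_v$ of its children switch on one after another:
$$\begin{cases}a)&\beta_v=0\ \text{ if }|x_{v^*}|\le\delta_{v^*}/4,\\ b)&\beta_v=\delta_v\ \text{ if }|x_{v^*}|\ge\delta_{v^*}/2,\\ c)&\beta_v\ne0\ \text{ implies }\beta_u=\delta_u\text{ for every earlier sibling }u.\end{cases} \tag{4.4}$$
Let $V_v=f_i$ if $v$ is the $i$th root, and $V_v=\frac12\Lambda_v(\hat c_v^2-x_v^2)$ otherwise. Define
$$F_0(x)=\sum_{u\text{ nonroot}}\frac{\Lambda_u}2x_u^2+\sum_vW_v(x),\qquad W_v=V_v\prod_{u\in\mathcal S(v)}\chi_u. \tag{4.5}$$

The gates $\chi_u$ hide each term until the preceding subtree has been traversed. Leaving a quadratic visible and gating only the remaining terms is also a feature of the first order lower bound in [14]. Our gates have very large derivatives. The next lemma shows that they can be absorbed into the constraints, because each gate acts only where a much more heavily weighted constraint is violated.

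LEMMA 4.2. *Suppose (4.1) and (4.3) hold. There are smooth functions $c_u$ such that*
$$F_0=f+\sum_{u\ \mathrm{nonroot}}\frac{\Lambda_u}2c_u^2.$$
*With $x_0=0$, this penalty function is $K_*$-regular for an absolute constant $K_*$. Moreover, $\|\nabla F_0(x)\|>\epsilon$ whenever $t_T=0$.*

*Proof.* For $u=u_i$ in the path $\mathcal S(v)$, define
$$E_u=\frac2{\Lambda_u}V_v\,\chi_{u_1}\cdots\chi_{u_{i-1}}(1-\chi_{u_i}).$$
Put $E_u=0$ if $u^+$ does not exist. Telescoping the products in (4.5) gives
$$F_0=f+\sum_u\frac{\Lambda_u}2(\hat c_u^2-E_u). \tag{4.6}$$

We claim that
$$\hat c_u\le-\delta_u/4\quad\text{on the support of }E_u. \tag{4.7}$$
Suppose $E_u\ne0$. Then $\beta_u=\delta_u$, for one of three reasons.

- If $i>1$, then $\chi_{u_{i-1}}\ne0$, and (4.4 b) applies.
- If $i=1$ and $v$ is not a root, then $V_v\ne0$ forces $\beta_v\ne0$, and (4.4 c) applies.
- If $i=1$ and $v$ is a root, then $V_v\ne0$ forces the previous root coordinate to exceed $\delta_0/2$ in absolute value, and (4.4 b) applies.

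Also $\chi_u\ne1$, so $x_u<\frac34\delta_u$. If $x_u\ge-1$, then $\hat c_u=x_u-\delta_u$. Otherwise $\hat c_u<-1$. This proves (4.7).

Next we bound partial derivatives of order $0\le k\le3$. Those of $\beta_v\zeta(x_v)$ are at most $C\delta_v(Q/\delta_{v^*})^3=C\tau Q^3$. Hence those of $V_v$ are at most $C\Lambda_v$, and the same is true for roots. The gates in $E_u$ depend on distinct coordinates and have scales at least $\delta_u$. By (4.3),
$$|\partial^kE_u|\le C\delta_u^{5-k}. \tag{4.8}$$

Define $c_u=-\sqrt{\hat c_u^2-E_u}$ where $\hat c_u<-\delta_u/8$, and $c_u=\hat c_u$ outside the support of $E_u$. By (4.7) these two open sets cover the space, and the definitions agree on their intersection. For small $\kappa$, (4.8) gives $|E_u|\le\delta_u^2/128$. So $c_u$ is smooth, and (4.6) is the required representation.

On the first open set,
$$c_u-\hat c_u=\frac{E_u}{\delta_u}\,G\Big(\frac{|\hat c_u|}{\delta_u},\frac{E_u}{\delta_u^2}\Big),\qquad G(a,b)=\frac1{a+\sqrt{a^2-b}}.$$
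The function $G$ and its derivatives up to order three are bounded for $a\ge1/8$ and $|b|\le1/128$. For $1\le k\le3$, both arguments of $G$ have $k$th derivatives $\mathcal O(\delta_u^{-k})$. Hence $|\partial^k(c_u-\hat c_u)|\le C\delta_u^{4-k}\le C\tau$. It follows that, everywhere,
$$|\partial^k(c_u-x_u)|\le C\tau Q^3,\qquad0\le k\le3. \tag{4.9}$$

Bounding operator norms by Frobenius norms, we see that the first three derivatives of $x\mapsto(c_u-x_u)_u$ have norm at most $C\tau N^5\le1/2$. In particular, the Jacobian of $x\mapsto(t,c)$ is within $1/2$ of the identity. So the singular values of $\nabla c$ lie in $[1/2,3/2]$, and $\|\nabla F_0\|\ge\|\nabla f\|/2$.

Finally, $c(0)=0$ by (4.4 a) and (4.7). Lemma 4.1 now gives $F_0(0)-\inf F_0\le12$, $\|\nabla F_0(0)\|\le23$, and the required bounds on $f$. It also gives $\|\nabla F_0\|>\delta_0^2/2=\epsilon$ when $t_T=0$. ∎

We now hide the coordinates by the resisting oracle argument used in [1].

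LEMMA 4.3. *Suppose (4.1) and (4.3) hold. For every deterministic method there is a $K_*$-regular function (1.1), with penalty parameters among the numbers $1/\Lambda_u$, such that $\|\nabla p\|>\epsilon$ at each of the first $(T-1)Q+1$ points evaluated.*

*Proof.* Number the nodes $1,\dots,N$ in the listed order. The term $W_k$ depends only on $x_1,\dots,x_k$. For $k>1$, it vanishes whenever $|x_{k-1}|$ is at most a quarter of the scale of node $k-1$. If $\mathcal S(k)$ is nonempty, this is due to its last gate. Otherwise node $k$ is a first child and (4.4 a) applies, or else $Q=1$ and $W_k=f_k$.

Give each node a block of variables $X_k\in\Re^{N+1}$. For unit vectors $e_k$ to be chosen, set $x_k=e_k^TX_k$ and
$$p(X)=\sum_{u\text{ nonroot}}\frac{\Lambda_u}2\|X_u\|^2+\sum_kW_k(x).$$
Up to an orthogonal transformation, this is $F_0$ with some unused variables added, and with added linear constraints that set the component of each nonroot block $X_u$ orthogonal to $e_u$ to zero. (If $Q=1$ there are no constraints, and one may append a linear constraint in a new variable.) By Lemma 4.2, $p$ is $K_*$-regular, and $\|\nabla p\|>\epsilon$ whenever $t_T=0$.

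When the method proposes its $k$th point, choose $e_k$ orthogonal to the $k$th blocks of the first $k$ points. Later vectors are chosen by the same rule, so $x_j=0$ at the $k$th point for all $j\ge k$. Every $W_j$ with $j>k$ therefore vanishes near that point. Thus $p$ is determined near that point by $e_1,\dots,e_k$, and the answer can be given consistently with all later choices.

The last root has index $(T-1)Q+1$, so $t_T=0$ at each of the first $(T-1)Q+1$ points. ∎

It remains to find large trees that satisfy (4.3).

THEOREM 4.1. *Let $K\ge K_*$, $0<\epsilon\le1/4$ and $0<\mu\le1$. For deterministic methods on $K$-regular penalty functions of unrestricted dimension,*
$$\mathcal N_1=\Theta(\epsilon^{-3/2}\log\ell),\qquad\mathcal N=\epsilon^{-3/2}\,\ell^{\frac12\log_3\ell+\mathcal O(\log\log\ell)},$$
*with constants depending only on $K$.*

*Proof.* The upper bounds follow from Lemma 3.1 and Theorem 3.1.

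For the lower bounds, let $\mathcal T(k)$ be the tree whose root has label $k$, and in which a node labeled $j$ has children labeled $1,\dots,\lfloor j/3\rfloor$, in that order. Its size satisfies
$$\pi(k)=1+\sum_{1\le j\le k/3}\pi(j).$$
The number of partitions of $k$ into powers of three obeys the same recurrence, as one sees by deleting the parts equal to $1$ and dividing the others by $3$. So $\pi(k)$ is that number. Its growth was determined by Mahler [9], but elementary bounds suffice here.

Let $D=\lfloor\log_3k\rfloor\ge1$. A partition is specified by the multiplicities $m_i$ of $3^i$ for $1\le i\le D$. The conditions $m_i<3^{D+1-i}$ are necessary, and the conditions $m_i\le3^{D-i}/D$ are sufficient. Hence
$$D^{-D}3^{D(D-1)/2}\le\pi(k)\le3^{D(D+1)/2}. \tag{4.10}$$

Choose
$$\tau=\kappa\,[T\pi(\lfloor\ell\rfloor)]^{-5},\qquad k=\Big\lfloor\frac{\ln\Lambda}{10\ln(1/\tau)}\Big\rfloor.$$
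Then $\tau^{10}\le\epsilon$, so $k\le\ell$, and (4.1) holds for every tree with at most $\pi(k)$ nodes. By (4.10), $\ln(1/\tau)\le C\ln(1/\epsilon)\ln^2\ell$. Therefore $k+1\ge(\ell-4)/(C\ln^2\ell)$.

If $\ell$ is below an absolute constant, Lemma 4.3 with $Q=1$ proves both lower bounds. Otherwise $k\ge3$, and $D=\lfloor\log_3k\rfloor$ satisfies
$$D=\log_3\ell-\mathcal O(\log\log\ell),\qquad D\ge\tfrac12\log_3\ell. \tag{4.11}$$
By (4.2), condition (4.3) holds for a node $u$ of depth $d$ provided that
$$\Lambda_{u^+}\le\tau^{10\cdot3^d}\Lambda_u. \tag{4.12}$$

For $\mathcal N_1$, take a path of depth $D$ with all nonroot weights equal to $\Lambda$. Each $u^+$ is a root, and $\tau^{10\cdot3^d}\Lambda\ge\tau^{10k}\Lambda\ge1$. So (4.12) holds. Lemma 4.3 with $Q=D+1$ gives $\mathcal N_1=\Omega(\epsilon^{-3/2}\log\ell)$.

For $\mathcal N$, take the tree $\mathcal T(k)$. Give a nonroot node $u$ of depth $d$ and label $j$ the weight
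$$\Lambda_u=\Lambda\tau^{10\cdot3^d(j-1)}.$$
The number $3^dj$ does not increase from a parent to a child, so it is at most $k$. The right side of (4.12) equals $\Lambda\tau^{10\cdot3^dj}$, which is at least $1$. This shows that $\Lambda_u\in[1,\Lambda]$, and it proves (4.12) when $u^+$ is a root.

Otherwise $u^+$ is the next sibling of a node $u_1$ that is $u$ or an ancestor of $u$. If $u_1$ has depth $d_1$ and label $j_1$, then $u^+$ has label $j_1+1$, and
$$\Lambda_{u^+}=\Lambda\tau^{10\cdot3^{d_1}j_1}\le\Lambda\tau^{10\cdot3^dj}.$$
So (4.12) holds in this case too. Lemma 4.3 with $Q=\pi(k)$, together with (4.10) and (4.11), gives the lower bound for $\mathcal N$. ∎

## 5. Concluding Remarks.

The difficulty of the functions in section 4 lies in the information withheld. Given $f$ and $c$, one can apply cubic regularization to $f$, and then solve $c=0$ for the nonroot blocks by Newton's method started at zero. By (4.9) this takes $\mathcal O(\epsilon^{-3/2}+\log\ell)$ evaluations. Once $f$ and $c$ are merged into $p$, this sum becomes a product for one penalty parameter, and the partition function appears for several. Higher derivatives of $p$ do not help, since the proof of Lemma 4.3 allows the method to see $p$ on a neighborhood of each point.

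The base $3$ in (1.4) is the order to which the curved step of [3] follows a level set. With Lipschitz second derivatives, a move of length $\delta$ can conceal a displacement of order $\delta^3$. CURVE shows that essentially nothing larger can be concealed.

Our results concern evaluation counts in exact arithmetic. The algorithm needs $K$ and $\mu$, its constants are large, and we have not tested it numerically. The factors in (1.4) are unbounded only when $1/\mu$ grows faster than every power of $1/\epsilon$, and the lower bounds use a dimension that grows with $1/\epsilon$ and $\ell$. We leave open the corresponding questions for a fixed number of constraints, for smoother data, and for randomized methods.
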